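# Voting Power on a Budget: A log* Threshold for Liquid Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well voting power can be limited in Liquid Democracy when casting voters must be selected under a budget. Suppose that an election with $n$ voters has a solution within budget in which nobody holds more than $\ell$ votes. We find, in polynomial time, a solution within the same budget in which nobody holds more than $\ell^{\log^*\ell+O(1)}\log n$ votes. Unless P = NP, this exponent is optimal up to an additive constant. For every fixed $j$, we also show that exceeding the budget by a factor of the order of the $j$-fold iterated logarithm of $\ell$ lowers the exponent to $j$. Under uniform costs, exponent 2 is attainable within budget. Unless P = NP, these exponents are optimal as well. The lower bounds hold for acyclic delegation graphs in which every voter approves at most two others.

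## 1 Introduction

Liquid Democracy saves effort because few people have to study an issue and vote on it. For the same reason, it can place many votes in few hands, as happened in the German Pirate Party [Kling et al., 2015]. An organizer can spread power by asking more people to vote, but each additional ballot has a cost.

Alouf-Heffetz et al. [2025] formalized this tension as the Bounded Power problem. Voters list the people they trust and have costs for voting and for delegating. The task is to represent everyone, within a budget $\beta$, so that no casting voter holds more than $\ell$ votes. They solved the problem when each voter approves at most one other, and proved it NP-complete for two approvals and every fixed $\ell\ge4$. They proposed approximation algorithms as a direction for further work.

When the casting voters are given in advance, the approximability is known. Gölz et al. [2021] identified this case with confluent flow. Building on Chen et al. [2007], they showed that the best approximation ratio for the maximum power is $\Theta(\log n)$, unless P = NP. Choosing the sinks of a flow has been studied in evacuation problems, on trees [Chen and Golin, 2018] and on undirected graphs with a fixed number of sinks [Belmonte et al., 2015]. We know of no earlier approximation guarantee for Bounded Power on general delegation graphs.

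Our techniques are closest to those for asymmetric $k$-center, where the objective is distance rather than load. That problem has an $O(\log^* n)$-approximation [Panigrahy and Vishwanathan, 1998; Archer, 2001], also with costs [Gørtz and Wirth, 2006]. This is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$ [Chuzhoy et al., 2005]. We borrow four ideas from these works: repeated greedy covering, center-capturing vertices, fractional mass as a measure of progress, and the stacking of set cover instances. Their algorithms meet the budget by letting one center take over everything nearby. That step places no limit on load, so meeting the budget requires a different argument here.

### Our Contribution

We address the following question.

> *If the budget suffices to keep everyone's power at most $\ell$, what bound on power can an efficient mechanism guarantee?*

The table gives the answer. In it, $\ln^{(j)}$ is the $j$-fold iterated logarithm, $\log^*\ell$ is the least $j$ with $\ln^{(j)}\ell\le1$, and $\varepsilon>0$ is any constant.

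| Costs | Allowed spending | Achievable power | Not achievable unless P = NP |
|---|---|---|---|
| arbitrary | $\beta$ | $\ell^{\log^*\ell+O(1)}\log n$ | $\ell^{\log^*\ell-O(1)}\operatorname{polylog}n$ |
| arbitrary | $(\ln^{(j)}\ell+5)\beta$, for fixed $2\le j\le\log^*\ell$ | $O(\ell^j\log n)$ | $\ell^{j-\varepsilon}\operatorname{polylog}n$ |
| uniform | $\beta$ | $O(\ell^2\log^2n)$ | $\ell^{2-\varepsilon}\operatorname{polylog}n$ |

The first row is our main result. Unless P = NP, no efficient mechanism that respects the budget can guarantee power polynomial in $\ell$ and $\log n$. Yet an exponent that grows as slowly as $\log^*\ell$ suffices.

In terms of approximation ratios, the budget turns the logarithmic threshold of Gölz et al. into $n^{1-\varepsilon}$-hardness. Under uniform costs, the threshold becomes $n^{1/2\pm o(1)}$. We also determine the effect of allowing a small fraction of the voters to abstain.

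The main text gives proof sketches. Complete proofs appear in the Appendix.

## 2 Model and Definitions

We use the model of Alouf-Heffetz et al. [2025]. A *delegation graph* $G(N,E)$ has $n$ voters as its vertices, and an edge $(i,j)$ means that $i$ approves $j$ as a delegate. Its maximum out-degree is $\Delta$. Voter $i$ has a voting cost $v(i)$ and a delegating cost $d(i)$, both nonnegative integers.

A *solution* consists of a set $C$ of *casting voters* and one outgoing edge for every other voter, such that these edges lead everyone to $C$. It is thus a spanning forest directed towards the roots $C$. Its *cost* is $\sum_{i\in C}v(i)+\sum_{i\notin C}d(i)$. Its *power* is the number of voters in its largest tree.

| Bounded Power | |
|---|---|
| **Input** | An election $(G(N,E),v,d)$, a budget $\beta$ and an integer $\ell$. |
| **Question** | Is there a solution of cost at most $\beta$ and power at most $\ell$? |

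An instance is *feasible* if the answer is yes. We assume $\ell\ge2$, as $\ell=1$ is trivial. For $\alpha\ge1$, an *$(\alpha,P)$-delegation function* is a deterministic polynomial-time algorithm that, on every feasible instance, returns a solution of cost at most $\alpha\beta$ and power at most $P$. One can minimize power by trying every $\ell\le n$.

**Example 2.1.** Let $G$ be a complete $\rho$-ary tree of depth three, directed towards its root. If all inner voters cast, the power is $\rho+1$. If only the top two levels cast, it exceeds $\rho^2$. If only the root casts, it exceeds $\rho^3$. Each level that the budget fails to pay for multiplies the power by about $\rho$.

**Remark 2.2.** Put $c(i)=\max\{v(i)-d(i),0\}$ and $b=\sum_i\min\{v(i),d(i)\}$. A solution costs at least $b+c(C)$, with equality once all voters with $v(i)<d(i)$ are added to $C$. Adding casting voters never increases the power, and $b+\alpha(\beta-b)\le\alpha\beta$. We may therefore assume that delegating is free and that voting costs are given by $c$. We call the costs *uniform* if all nonzero values of $c$ are equal.

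Our algorithms first let each vote travel on its own path. For $X,S\subseteq N$ and a positive integer $P$, write $X\to_PS$ if there are paths, one from each voter of $X$ to some voter of $S$, such that every vertex lies on at most $P$ of them. Single-vertex paths are allowed, and we call $P$ the *congestion*. The confluent flow theorem, applied with unit demands on $X$, turns such paths into a forest.

**Theorem 2.3** (Chen et al. [2007]). *If $X\to_PS$, one can find in polynomial time a forest in $G$ that is directed towards the roots $S$, contains $X$, and has at most $P(1+\ln n)$ members of $X$ in each tree.*

## 3 Delegation Functions That Exceed the Budget

We begin with what additional spending can buy.

**Theorem 3.1.** *For $1\le j\le\log^*\ell$, there is a $\big(\ln^{(j)}\ell+5,\ e^2\ell^j(1+\ln n)\big)$-delegation function.*

*Proof Sketch.* A greedy algorithm routes all voters, with congestion $\ell$, to a set of cost about $\beta\ln\ell$. We then route the members of that set to a cheaper set, and repeat. Each round replaces the overspending factor by roughly its logarithm and multiplies the congestion by at most $\ell+2$. ∎

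The trade-off is a staircase. Shrinking the spending of Theorem 3.1 by a sufficiently large constant factor already costs almost a full factor of $\ell$ in power.

**Theorem 3.2.** *For all fixed $j\ge1$ and $\varepsilon>0$ there is $\gamma>0$ such that, unless P = NP, there is no $\big(\max\{1,\gamma\ln^{(j)}\ell\},\ \ell^{j+1-\varepsilon}\operatorname{polylog}n\big)$-delegation function. This holds for acyclic graphs with $\Delta=2$ and with $\ell$ above any given constant. For $j=1$, it holds under uniform costs.*

*Proof Sketch.* We stack $j$ layers of set cover instances and attach many groups of sets to each element of the layer above. If all layers have cheap covers, votes are collected close to their origin. Otherwise, some elements of the top layer stay uncovered. Below them, some elements of the next layer stay uncovered, and so on. Votes then accumulate as in Example 2.1. ∎

## 4 Delegation Functions Within the Budget

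After $\log^*\ell$ rounds, Theorem 3.1 overspends by a factor of at most 6. Our main algorithm removes the overspending entirely and adds only a constant to the exponent.

**Theorem 4.1.** *For an absolute constant $\kappa$, there is a $\big(1,\ \ell^{\log^*\ell+\kappa}(1+\ln n)\big)$-delegation function.*

*Proof Sketch.* A fractional solution divides the voters into two kinds. *Rich* voters have so many possible representatives that a cheap random sample serves almost all of them. The other voters belong to *basins*, each organized around a voter whose vote mostly stays in the basin.

Giving a basin a casting voter can cost slightly more than the fractional solution spends there. We recover this loss twice over by sending the votes of a few basins elsewhere. We then treat the remaining basins as free, apply the greedy rounds, and add one more round that competes with the random sample. Either the result fits the budget, or we obtain a valid inequality that the fractional solution violates. The ellipsoid method completes the algorithm. ∎

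The exponent cannot be improved by more than an additive constant.

**Theorem 4.2.** *For an absolute constant $\kappa$, the following hold unless P = NP, even for acyclic graphs with $\Delta=2$.*

1. *There is no $(1,\ \ell^{\log^*\ell-\kappa}\operatorname{polylog}n)$-delegation function.*
2. *For every sufficiently large fixed $\ell$, there is no $(1,\ \ell^{\log^*\ell-\kappa})$-delegation function.*
3. *For all constants $\alpha\ge1$ and $\varepsilon>0$, there is no $(\alpha,\ n^{1-\varepsilon}\ell)$-delegation function.*

Alouf-Heffetz et al. [2025] also suggest relaxing an instance by letting some voters abstain. A *solution with abstainers* is a solution of the election induced by the remaining voters. Any constant fraction of abstainers restores a polynomial guarantee.

**Proposition 4.3.** *Given a feasible instance and a rational $\varepsilon\in[1/\ell,1/2]$, one can find in polynomial time a solution with at most $\varepsilon n$ abstainers, cost at most $\beta$, and power at most $\ell^{\log^*(1/\varepsilon)+\kappa}(1+\ln n)$. For every sufficiently small fixed $\varepsilon$, the bound cannot be improved to $\ell^{\log^*(1/\varepsilon)-\kappa}\operatorname{polylog}n$ unless P = NP. Here $\kappa$ is an absolute constant.*

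### 4.1 Uniform Costs

Under uniform costs, some voters volunteer and the budget limits how many others can be recruited. In this case the right exponent is 2.

**Theorem 4.4.** *For uniform costs, there is a $(1,\ O(\ell^2\log^2n))$-delegation function. Hence the least power attainable within budget can be approximated within a factor of $O(\sqrt n\log n)$.*

*Proof Sketch.* We merge trees in $O(\log n)$ rounds while keeping in-degrees low. We stop when few merges are available compared with the unspent budget $\sigma$. At that point, all but $3\sigma\ell$ voters can be routed to the current roots with congestion $2\ell$. The unspent budget pays for a new casting voter wherever $3\ell$ of the remaining votes meet. ∎

**Theorem 4.5.** *Let $\varepsilon>0$. Unless P = NP, there is neither a $(1,\ \ell^{2-\varepsilon}\operatorname{polylog}n)$-delegation function nor a $(1,\ n^{1/2-\varepsilon}\ell)$-delegation function for uniform costs, even for acyclic graphs with $\Delta=2$.*

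## 5 Conclusion

Assuming P ≠ NP, and ignoring logarithmic factors in $n$, we determined the exponent of the best power guarantee for Bounded Power. It is $\log^*\ell\pm O(1)$ within budget and 2 under uniform costs, and it falls in unit steps as the allowed spending passes the iterated logarithms of $\ell$.

The constant in Theorem 4.1 is very large, so that theorem classifies the problem without giving a practical mechanism. Theorems 3.1 and 4.4 have small constants and are combinatorial. The factor $\log n$ in Theorem 4.1 is absorbed into the exponent when $\ell\ge\log n$. We have not shown that it can be removed for smaller $\ell$. Our algorithms also do not bound the lengths of delegation paths separately, and doing so under a budget is a natural next step.

# Appendix

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $w$ be nonnegative weights on $X$.*

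*(a) If $X\to_PY$ and $Y\to_{P'}S$, then $X\to_{P(P'+1)}S$. If $X\to_PS$ and $X'\to_{P'}S$, then $X\cup X'\to_{P+P'}S$.*

*(b) Suppose that each $x\in X$ sends $a_x\in[0,1]$ units of fractional flow to $S$, and that at most $P$ units visit any vertex. Then one can efficiently find $X'\subseteq X$ with $X'\to_PS$ and $w(X')\ge\sum_xa_xw(x)$. If all $a_x=1$ and $z_r$ units end at $r$, one can efficiently find $S'\subseteq S$ with $X\to_PS'$ and $c(S')\le\sum_rc(r)z_r$.*

*(c) The function $f(S)=\max\{w(X'):X'\subseteq X,\ X'\to_PS\}$ is monotone, submodular and efficiently computable.*

*Proof.* (a) At most $P$ paths of the first family end at any vertex. Concatenation therefore uses each path of the second family at most $P$ times, and the resulting walks can be shortened to paths. The claim about unions is immediate.

(b) Split each vertex into an arc of capacity $P$. Join a source to $X$ by unit arcs, and join $S$ to a sink by uncapacitated arcs. Both claims follow from the integrality of minimum-cost flows. For the first, put cost $-w(x)$ on the source arcs. For the second, put cost $c(r)$ on the sink arcs.

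(c) Monotonicity is clear, and the same network computes $f$. For $Y\subseteq X$, let $f_Y(S)$ be the largest number of voters of $Y$ that can be routed to $S$. This is the least capacity of a cut whose sink side contains the heads of the arcs representing $S$. Given optimal sink sides for $S$ and $S'$, their union and intersection are admissible for $S\cup S'$ and $S\cap S'$. Cut capacity is submodular, so $f_Y$ is submodular.

For fixed $S$, the routable subsets of $X$ form a matroid (a gammoid). The matroid greedy algorithm gives $f(S)=\int_0^\infty f_{\{x:w(x)>\theta\}}(S)\,d\theta$. Hence $f$ is submodular. ∎

**Lemma A.2.** *Let $\mathrm{opt}=\min\{c(S):X\to_PS\}$, let $w$ be nonnegative weights on $X$, and let $a\ge1$ be rational. Each of the following can be found in polynomial time:*

*(a) a set $S$ with $X\to_PS$ and $c(S)\le(1+\ln P)\,\mathrm{opt}$;*

*(b) sets $S$ and $X'\subseteq X$ with $X'\to_PS$, $\ c(S)\le(1+\ln a)\,\mathrm{opt}$ and $w(X\setminus X')\le w(X)/a$;*

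*(c) a set $S$ with $X\to_{P+1}S$ and $c(S)\le(1+\ln a)\,\mathrm{opt}+c(X)/a$.*

*Proof.* (a) Wolsey [1982] proved that, for an integer-valued monotone submodular $f$ with $f(\emptyset)=0$, the greedy algorithm approximates the cheapest $S$ with $f(S)=f(N)$ within a factor of $1+\ln\max_rf(\{r\})$. Apply this to Lemma A.1(c) with unit weights, where $f(\{r\})\le P$.

(b) Guess the largest cost in an optimal set, and allow only voters of at most this cost into $S$. Start with the voters of cost zero. While the residual $w(X)-f(S)$ exceeds $w(X)/a$, add the voter with the largest gain per unit of cost.

For the correct guess, submodularity implies that adding $r$ multiplies the residual by at most $1-c(r)/\mathrm{opt}\le e^{-c(r)/\mathrm{opt}}$. So the cost before the last step is at most $\mathrm{opt}\ln a$, and the last step costs at most $\mathrm{opt}$. Return the cheapest outcome among the guesses that reach the target.

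(c) Apply (b) with $w=c$, and add $X\setminus X'$ to $S$. ∎

**Lemma A.3.** *For any costs $c$, let $\beta_c$ be the least cost of a solution of power at most $\ell$. For $1\le j\le\log^*\ell$, one can find in polynomial time a set $R$ with $N\to_{(\ell+2)^j}R$ and $c(R)\le(\ln^{(j)}\ell+5)\beta_c$.*

*Proof.* An optimal solution routes any set $X$ to its casting voters with congestion $\ell$. Hence $\mathrm{opt}\le\beta_c$ whenever Lemma A.2 is used with $P=\ell$.

Put $a_1=\lceil1+\ln\ell\rceil$ and $a_{i+1}=\lceil2+\ln a_i\rceil$. Part (a) gives $R_1$ with $N\to_\ell R_1$ and $c(R_1)\le a_1\beta_c$. Given $R_i$ with $c(R_i)\le a_i\beta_c$, part (c) with $a=a_i$ gives $R_{i+1}$ with $R_i\to_{\ell+1}R_{i+1}$ and $c(R_{i+1})\le a_{i+1}\beta_c$. By Lemma A.1(a), $N\to_{(\ell+2)^j}R_j$.

Finally, $a_j\le\ln^{(j)}\ell+5$ by induction, since $3+\ln(x+5)\le\ln x+5$ for $x\ge1$. ∎

As $j\le\ell$, we have $(\ell+2)^j\le e^2\ell^j$. Theorem 3.1 now follows from Theorem 2.3.

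### A.2 Proof of Theorem 3.2

Both reductions use the following *encoding* of a set system in which every element lies in some set. Each set becomes a *set voter*. An element lying in the sets $S_1,\dots,S_k$ becomes a path of *chain voters* $z_1\to\dots\to z_k$, where $z_i$ also approves $S_i$. We call $z_1$ the *entry* of the element.

A cover defines *canonical delegations*. If $S_i$ is the first of these sets that belongs to the cover, then $z_1,\dots,z_i$ delegate along the path to $S_i$. Each later chain voter delegates to its own set.

**The case $j=1$.** For some $\gamma_0>0$, the following is NP-hard [Raz and Safra, 1997; Dinur and Steurer, 2014]. Given $k$ and a set system with at most $s$ sets and at most $s$ elements, distinguish whether there is a cover of size $k$ or none of size at most $\gamma_0k\ln s$.

Let $\rho=s^\mu$ for a large constant $\mu$, and take $\rho$ copies of the encoding. In each copy, give every entry $\rho$ new *followers*, who approve only that entry. Add one sink, approved by all set voters. Voting costs are 1 and delegating costs are 0. Put $\beta=\rho k+1$ and $\ell=3\rho s^2$. The graph is acyclic, $\Delta\le2$, and $n\le4\rho^2s^2$.

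If a cover of size $k$ exists, let it cast in every copy, together with the sink, and use the canonical delegations. A set voter then holds at most $1+s^2+\rho s\le\ell$ votes. The sink holds at most $1+\rho(s+s^2)\le\ell$ votes.

In the other case, take a solution of cost at most $\alpha\beta$, where $\alpha\le(\gamma_0/4)\ln s$. At least half of the copies contain at most $4\alpha k$ casting voters. In such a copy, replace each casting follower or chain voter by a set containing its element. Together with the casting sets, these sets miss some element. All $\rho$ followers of that element are represented by the sink. The power is therefore at least $\rho^2/2$.

For large $\mu$ and $s$, this exceeds $\ell^{2-\varepsilon}\operatorname{polylog}n$. Since $\ln\ell\le(\mu+3)\ln s$, we can take $\gamma=\gamma_0/(4\mu+12)$.

**Set systems for several layers.** A Label Cover instance is a bipartite graph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_f:\Sigma_U\to\Sigma_W$ for each edge $f$. A labeling satisfies $f=(u,w)$ if $\pi_f$ maps the label of $u$ to the label of $w$.

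We use the theorem of Moshkovitz and Raz [2010], in the form stated by Rubinstein [2016, Theorem 2.2]. For $\eta>0$, possibly depending on $\nu$, a 3-CNF formula $\varphi$ of size $\nu$ reduces to a biregular instance with $\mathrm{poly}(\nu,1/\eta)$ vertices. Its degrees and $|\Sigma_W|$ are at most $\mathrm{poly}(1/\eta)$, and $|\Sigma_U|\le2^{\mathrm{poly}(1/\eta)}$. The reduction takes time polynomial in these bounds. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.

The next lemma adapts the construction of Lund and Yannakakis [1994]. Its point is that covering remains hard even when most groups of sets are given away for free.

**Lemma A.4.** *There is an integer $\kappa_1\ge2$ such that, given $\varphi$ and an integer $q\ge2$, one can build in time $\mathrm{poly}(\nu,s)$, where $s=2^{q^{\kappa_1}}$, a set system whose sets are partitioned into groups. The system, and any disjoint union of copies of it, has the following properties.*

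*(i) The ratio of elements to groups lies in $[1,s]$. Each group has at most $s$ sets, each set has at most $s$ elements, and each element lies in at most $s$ sets.*

*(ii) If $\varphi$ is satisfiable, some cover consists of one set from each group.*

*(iii) Suppose that $\varphi$ is unsatisfiable. If at least a $1/q$ fraction of the groups contain at most $q$ members of a collection $\mathcal S$, then $\mathcal S$ misses at least a $16^{-q}$ fraction of the elements.*

*Proof.* Take $\eta=1/(2q^4)$. Disjoint copies of a Label Cover instance have the same degrees and the same optimal fraction of satisfied edges, so the argument below also applies to copies.

For $u\in U$, create a group with a set $(u,\sigma)$ for each $\sigma\in\Sigma_U$. Create an element $(f,f',\xi)$ for every ordered pair of edges $f=(u,w)$ and $f'=(u',w)$, possibly equal, and every $\xi:\Sigma_W\to\{0,1\}$. This element lies in $(u,\sigma)$ if $\xi(\pi_f(\sigma))=0$, and in $(u',\sigma)$ if $\xi(\pi_{f'}(\sigma))=1$.

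Property (i) holds for large $\kappa_1$. Property (ii) holds because a satisfying labeling gives $u$ and $u'$ labels with the same projection.

For (iii), let $L(u)=\{\sigma:(u,\sigma)\in\mathcal S\}$ and $U'=\{u:|L(u)|\le q\}$. Choose $w$ uniformly, and then choose $f,f'$ independently among its edges. By biregularity and convexity, $u,u'\in U'$ with probability at least $1/q^2$.

Say that the pair *agrees* if $u,u'\in U'$ and $\pi_f(L(u))$ meets $\pi_{f'}(L(u'))$. Label each $u$ by a random member of $L(u)$. Independently, label each $w$ by choosing a random edge $f'=(u',w)$ and projecting a random member of $L(u')$. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $\Pr[\text{agree}]/q^2$. Hence $\Pr[\text{agree}]\le1/(2q^2)$.

So at least a $1/(2q^2)$ fraction of the pairs have $u,u'\in U'$ and do not agree. For such a pair, the element is missed whenever $\xi$ is 1 on $\pi_f(L(u))$ and 0 on $\pi_{f'}(L(u'))$. This holds for at least a $4^{-q}$ fraction of all $\xi$. Finally, $4^{-q}/(2q^2)\ge16^{-q}$. ∎

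We may assume that every element lies in some set, since otherwise (ii) shows that $\varphi$ is unsatisfiable.

For integers $h\ge2$ and $\alpha\ge1$, define
$$q_h=10\alpha,\qquad q_i=32^{q_{i+1}}\quad(1\le i<h),\qquad s=2^{q_1^{\kappa_1}}.$$
Put $\Lambda=4\kappa_1$. Then $\ln\ln s\le\Lambda q_2$ and $\ln(\Lambda q_i)\le\Lambda q_{i+1}$. Therefore
$$\ln^{(h)}s\le10\Lambda\alpha.\tag{1}$$

**Lemma A.5.** *Given $\varphi,h,\alpha$ and $\ell\ge s^5$, one can build in time $\mathrm{poly}(\nu,\ell^h)$ an acyclic election with $\Delta\le2$ and $n\le\ell^{h+1}\mathrm{poly}(\nu,s)$, and a budget $\beta$, such that:*

- *if $\varphi$ is satisfiable, the instance is feasible;*
- *otherwise, every solution of cost at most $\alpha\beta$ has power at least $(\ell/s^5)^{h+1}$, even if up to $n/s^2$ voters abstain.*

*Proof.* Let $\rho=\lfloor\ell/s^4\rfloor\ge s$, and build the systems of Lemma A.4 for $q_1,\dots,q_h$. We construct layers $h+1,h,\dots,0$. Write $a_i$ for the number of groups and $e_i$ for the number of entries in layer $i$.

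Layer $h+1$ consists of sinks, which we also regard as entries. Their number $e_{h+1}$ is the largest number of groups in any of the $h$ systems.

For $i=h,\dots,1$, layer $i$ encodes the smallest number of copies of the $i$-th system for which $a_i\ge\rho e_{i+1}$. Then $a_i\le2\rho e_{i+1}$. Attach each group to an entry of layer $i+1$, so that every entry receives between $\rho$ and $2\rho$ groups. A set voter approves only the entry to which its group is attached.

Layer 0 consists of $\rho$ followers for each entry of layer 1.

By (i), $\rho e_{i+1}\le a_i\le e_i\le2\rho se_{i+1}$, and layer $i\ge1$ has at most $2se_i$ voters. Hence
$$e_1\ge\rho^he_{h+1},\qquad n\le\rho e_1+4se_1\le5\rho e_1\le\ell^{h+1}e_{h+1}.$$

Set $\beta=2^{h+2}a_1$. Delegating is free, and sinks vote for free. Voting costs $c_i=2^i\lceil a_1/a_i\rceil$ in layer $i\in\{1,\dots,h\}$, and $\alpha\beta+1$ in layer 0. Note that $2^ia_1\le c_ia_i\le2^{i+1}a_1$.

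*Suppose that $\varphi$ is satisfiable.* Let the sinks and the covers from (ii) cast, and use the canonical delegations. The cost is $\sum_ic_ia_i\le\beta$. A non-casting set voter carries at most $s+1$ votes. So an entry receives at most $2\rho s(s+1)$ votes from the layer below. Every casting voter thus holds at most
$$1+s\big(s+2\rho s(s+1)\big)\le\rho s^4\le\ell$$
votes.

*Suppose that $\varphi$ is unsatisfiable*, and fix a solution of cost at most $\alpha\beta$. No follower casts. Layer $i\in\{1,\dots,h\}$ has at most $g_ia_i$ casting voters, where $g_i=\alpha2^{h+2-i}$.

Call an entry *clear* if all casting voters reachable from it in $G$, itself included, lie in layer $h+1$. Let $\theta_i$ be the fraction of entries in layer $i$ that are clear, so $\theta_{h+1}=1$. We claim that
$$q_i\theta_{i+1}\ge2(g_i+1)\quad\Longrightarrow\quad\theta_i\ge16^{-q_i}.\tag{2}$$

Call a group of layer $i$ *exposed* if it is attached to a clear entry. At least $\theta_{i+1}a_i/2$ groups are exposed. Let $\mathcal S$ consist of all sets in unexposed groups, all casting sets, and the set approved by each casting chain voter of layer $i$. The exposed groups contain at most $g_ia_i$ members of $\mathcal S$ in total. So the fraction of groups with at most $q_i$ members of $\mathcal S$ is at least
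$$\theta_{i+1}/2-g_i/q_i\ge1/q_i.$$
By (iii), $\mathcal S$ misses at least a $16^{-q_i}$ fraction of the elements. For a missed element, none of its chain voters or sets casts, and all of its sets are attached to clear entries. Its entry is therefore clear, which proves (2).

The premise of (2) holds for $i=h$, as $10\alpha\ge2(4\alpha+1)$. If it holds for some $i>1$, then
$$q_{i-1}\theta_i\ge2^{q_i}\ge2q_i\ge4(g_i+1)\ge2(g_{i-1}+1).$$
By induction, $\theta_1\ge16^{-q_1}\ge1/s$.

Thus at least $\rho e_1/s$ followers approve clear entries. At most $n/s^2\le\rho e_1/(2s)$ of them abstain, and the rest are represented by the $e_{h+1}$ sinks. Some sink holds at least $\rho^{h+1}/(2s)\ge(\ell/s^5)^{h+1}$ votes. ∎

**The case $j\ge2$.** Apply Lemma A.5 with $h=j$, $\ell=\nu$ and $\alpha=\lceil\gamma\ln^{(j)}\ell\rceil$, where $\gamma=1/(40\Lambda)$. For large $\ell$, inequality (1) gives $\ln^{(j)}s\le\frac12\ln^{(j)}\ell$. Exponentiating repeatedly, and using $\sqrt x\le x/2$ for $x\ge4$, we obtain $\ln s\le\sqrt{\ln\ell}$. So $s=\ell^{o(1)}$.

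The reduction is polynomial, and in the unsatisfiable case every solution of cost at most $\alpha\beta$ has power at least $\ell^{j+1-o(1)}$. The delegation function in the statement would therefore decide 3-SAT. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Theorem 4.1

We use the round-or-cut method [Carr et al., 2000; An et al., 2017]. Write $X\leadsto S$ if $X\to_PS$ for $P=\ell^{O(1)}$, where the exponent is an absolute constant. By Lemma A.1(a), this relation is preserved under a constant number of compositions and unions.

**Fractional solutions.** Describe a solution by a 0/1 vector $(y,Q,g)$. Here $y_r$ indicates that $r$ casts, $Q_{xr}$ that $r$ represents $x$, and $g_{xe}$ that the vote of $x$ uses edge $e$. Casting voters represent themselves. Let $\mathcal P$ be the convex hull of the vectors of all solutions of cost at most $\beta$ and power at most $\ell$.

We write $c(y)=\sum_rc(r)y_r$, $\ y(S)=\sum_{r\in S}y_r$ and $Q_x(S)=\sum_{r\in S}Q_{xr}$. All points of $\mathcal P$ satisfy the following *basic constraints*.

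- All coordinates lie in $[0,1]$, and $c(y)\le\beta$.
- $Q_x(N)=1$ and $Q_{xr}\le y_r$ for all $x,r$.
- For each $x$, the vector $g_x$ is a unit flow from $x$ that delivers $Q_{xr}$ to each $r$.
- In total, these flows send at most $\ell$ units through any vertex, counting the unit that starts there.

Fix a rational point satisfying the basic constraints, and decompose each $g_x$ into paths, discarding cycles. We will either construct the required solution or separate this point from $\mathcal P$. Set
$$p=1/280,\qquad m=4/p^2,\qquad t=12m^2,\qquad M=16m\ell.$$

If $Q_x(S)\ge1/M$, the paths of $x$ that end in $S$ can be scaled to a unit flow by a factor of at most $M$. By Lemma A.1(b),
$$\{x:Q_x(S)\ge1/M\}\leadsto S.\tag{3}$$

Let $H$ be the digraph on $N$ with an arc $(x,r)$ whenever $Q_{xr}\ge1/M$. Let $H(x)$ be the set of out-neighbors of $x$. Let $B_k(x)$ be the set of voters reachable from $x$ in at most $k$ steps of $H$. Applying (3) repeatedly gives, for every $S$,
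$$\{x:B_{2t+1}(x)\cap S\ne\emptyset\}\leadsto S.\tag{4}$$

**Step 1: rich voters and basins.** Call a voter $x$

- *diffuse* if $Q_x(H(x))<15/16$;
- *rich* if $y(B_t(x))\ge m$ or $B_t(x)$ contains a diffuse voter;
- *recurrent* if $x$ is not diffuse and $x\in B_t(r)$ for all $r\in H(x)$.

Recurrent voters play the role of the center-capturing vertices of Panigrahy and Vishwanathan [1998].

**Claim 1.** *If $x$ is not rich, then $B_t(x)$ contains a recurrent voter.*

*Proof.* Suppose otherwise. We construct voters $x_0=x,x_1,\dots,x_{4m^2}$ with
$$B_{t-3i}(x_i)\subseteq B_t(x)\qquad\text{and}\qquad y(B_{t-3i}(x_i))<m-\frac i{4m}.$$
This holds for $i=0$ and is impossible for $i=4m^2$.

Let $i<4m^2$, so that $t-3i\ge3$. No voter $z\in B_t(x)$ is diffuse, so each has $y(H(z))\ge Q_z(H(z))\ge1/2$. For $u\in B_2(x_i)$, let $J_u=\{z\in H(x_i):u\in H(z)\}$. Then
$$\sum_{u\in B_2(x_i)}y_u\,y(J_u)=\sum_{z\in H(x_i)}y_z\,y(H(z))\ge\frac14.$$
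Since $y(B_2(x_i))<m$, some $u$ has $y(J_u)\ge1/(4m)$.

This $u$ is neither diffuse nor recurrent. So there is $x_{i+1}\in H(u)$ with $u\notin B_t(x_{i+1})$. The ball $B_{t-3i-3}(x_{i+1})$ lies inside $B_{t-3i}(x_i)$. It avoids $J_u$, because every member of $J_u$ has an arc to $u$. As $J_u\subseteq B_{t-3i}(x_i)$, the mass drops by at least $1/(4m)$. ∎

Choose a maximal family of recurrent voters $u_1,\dots,u_k$ whose sets $H(u_i)$ are pairwise disjoint, and call them *anchors*. For every recurrent $u$, the set $H(u)$ meets some $H(u_i)$, and then $u_i\in B_{t+1}(u)$. By Claim 1, every non-rich voter reaches an anchor within $2t+1$ steps.

Define disjoint *basins* $A_1,\dots,A_k$ as follows. Start with $A_i=H(u_i)$. Add each remaining non-rich voter to the basin of an anchor that it reaches within $2t+1$ steps. Every member of $A_i$ then reaches $u_i$ within $2t+1$ steps. Let $A_0$ be the set of voters in no basin. All of them are rich. For $i\ge1$, put
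$$\delta_i=1-Q_{u_i}(A_i)\le\frac1{16},\qquad w_i=\sum_{r\in A_i}c(r)y_r.$$

**Step 2: paying for the basins.**

**Claim 2.** *One can efficiently find sets $Z,K\subseteq N$ with the following property. If $c'$ equals 0 on $Z$ and $c$ elsewhere, then*
$$N\leadsto Z\cup A_0,\qquad Z\leadsto K,\qquad c(K)\le\beta-\tfrac12c'(y).$$

*Proof.* Color each basin red or blue, and let $Y$ be the union of $A_0$ and the blue basins. A uniformly random coloring satisfies
$$\sum_{i\text{ red}}w_iQ_{u_i}(Y)\ge\frac14\sum_{i=1}^kw_i\delta_i$$
in expectation. We find a coloring that satisfies it by the method of conditional expectations.

For each red basin $A_i$, take the paths of $u_i$ that end in $Y$ and scale them by 16. Then $u_i$ sends $16Q_{u_i}(Y)\le16\delta_i\le1$ units, and the congestion is at most $16\ell$. Lemma A.1(b) gives a set $I$ of red indices with
$$\{u_i:i\in I\}\to_{16\ell}Y\qquad\text{and}\qquad\sum_{i\in I}w_i\ge4\sum_{i=1}^kw_i\delta_i.\tag{5}$$

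Let $O=\{1,\dots,k\}\setminus I$ and $Z=\bigcup_{i\in O}A_i$. Then $Y\subseteq Z\cup A_0$. By (4) and (5), the basins indexed by $I$ can be routed to their anchors and onward to $Y$. Hence $N\leadsto Z\cup A_0$.

For $i\in O$, scale the paths of $u_i$ that end in $A_i$ by $1/(1-\delta_i)\le1+2\delta_i\le2$. Since $Q_{u_ir}\le y_r$, Lemma A.1(b) gives a set $K$ with $\{u_i:i\in O\}\to_{2\ell}K$ and
$$c(K)\le\sum_{i\in O}(1+2\delta_i)w_i\le\sum_{i\in O}w_i+\frac12\sum_{i\in I}w_i.$$
The last step uses (5). Now $\sum_{i\in O}w_i=c(y)-c'(y)$ and $\sum_{i\in I}w_i\le c'(y)$, which gives the bound on $c(K)$. Finally, (4) routes $Z$ to the anchors indexed by $O$, so $Z\leadsto K$. ∎

**Step 3: serving the rich voters.** Let $F'$ be a solution of power at most $\ell$ with the least $c'$-cost, and let $\beta'$ be that cost. Both are used only in the analysis.

**Claim 3.** *For every $R\subseteq N$ there is a set $S^*$ with $R\leadsto S^*$ and $c'(S^*)\le p\,\big(c'(y)+\beta'+c'(R)\big)$.*

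*Proof.* Put each voter $r$ into $S_1$ with probability $py_r$. Put each casting voter of $F'$ into $S_2$ with probability $p$. All choices are independent. Let $Y'$ be the union of the trees of $F'$ rooted in $S_2$, so that $Y'\to_\ell S_2$.

Call $x$ *served* if $B_t(x)$ contains a member of $S_1$ or a voter $u$ with $Q_u(Y')\ge1/M$. By (3) and (4), for every outcome the served voters can be routed to $S_1\cup S_2$ with congestion $\ell^{O(1)}$.

We show that a rich voter $x$ is unserved with probability at most $p$. If $y(B_t(x))\ge m$, this probability is at most $e^{-pm}\le p$.

Otherwise, $B_t(x)$ contains a diffuse voter $u$. Let $\lambda=Q_u(N\setminus H(u))>1/16$. Each tree of $F'$ contributes at most $\ell/M=1/(16m)$ to $\lambda$. So $Q_u(Y'\setminus H(u))$ has mean $p\lambda$ and variance at most $p\lambda/(16m)$. By Chebyshev's inequality, it falls below $p\lambda/2$ with probability at most
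$$\frac1{4mp\lambda}\le\frac4{mp}=p.$$
Since $p\lambda/2\ge p/32\ge1/M$, the bound follows.

Fix paths witnessing $N\leadsto Z\cup A_0$. Let $S_3$ consist of those voters of $R$ whose path ends at an unserved voter of $A_0$. Put $S^*=Z\cup S_1\cup S_2\cup S_3$. Then $R\leadsto S^*$ for every outcome. The expected $c'$-cost of $S^*$ is at most $p\,c'(y)+p\beta'+p\,c'(R)$, so some outcome satisfies the claim. ∎

**Step 4: rounding or cutting.** Apply Lemma A.3 with costs $c'$ and $j=\log^*\ell$. It returns a set $R$ with
$$N\to_{(\ell+2)^{\log^*\ell}}R\qquad\text{and}\qquad c'(R)\le6\beta'.\tag{6}$$

Next apply Lemma A.2(c) with $X=R$, costs $c'$, $a=48$, and the congestion bound of Claim 3. That claim gives $\mathrm{opt}\le7p(c'(y)+\beta')$. As $1+\ln48<5$, we obtain a set $S$ with $R\leadsto S$ and
$$c'(S)\le35p\,\big(c'(y)+\beta'\big)+\frac{\beta'}8\le\frac{c'(y)+\beta'}4.\tag{7}$$

Suppose first that $c'(S)\le c'(y)/2$, and let $C=(S\setminus Z)\cup K$. By Claim 2,
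$$c(C)\le c'(S)+c(K)\le\beta,$$
and $S\leadsto C$. Composing with (6), we can route $N$ to $C$ with congestion $\ell^{\log^*\ell+O(1)}$. Theorem 2.3 gives the required solution.

Suppose instead that $c'(y)<2c'(S)$. Then (7) gives $\beta'\ge4c'(S)-c'(y)>2c'(S)$. By the definition of $\beta'$, every point $(\tilde y,\tilde Q,\tilde g)$ of $\mathcal P$ satisfies
$$\sum_{r\notin Z}c(r)\tilde y_r\ge2c(S\setminus Z).$$
Our point violates this inequality. Its encoding length is polynomial in that of the election.

We have thus obtained a polynomial-time procedure that, given any rational point, returns either the required solution or a valid inequality for $\mathcal P$ that the point violates. A violated basic constraint is returned directly.

Given a separation oracle, the ellipsoid method finds a point of a nonempty 0/1 polytope in polynomial time [Grötschel et al., 1988, Theorem 6.4.1]. Run it with our procedure as the oracle, and stop as soon as a solution is returned. On a feasible instance, $\mathcal P$ is nonempty. So the run either stops with a solution or reaches a point of $\mathcal P$, and on such a point the procedure must return a solution. ∎

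### B.2 Proof of Theorem 4.2

Take $\alpha=1$ in Lemma A.5. By (1), $\log^*s\le h+\kappa_2$ for an absolute integer constant $\kappa_2$. For a large number $z$, put $h=\log^*z-\kappa_2-2$. Then $\log^*s<\log^*(\ln z)$, so $s\le\ln z$ and $s^{5(h+1)}\le z$. For every $\ell\ge z$, the power in the unsatisfiable case is therefore at least
$$\ell^{h+1}/z\ge\ell^{\log^*z-\kappa_2-2}.\tag{8}$$

Let $\kappa=\kappa_2+3$ and $z=\ell$. For fixed $\ell$, the reduction is polynomial, which proves the second statement.

For the first statement, take $\ell=2^{\lceil\sqrt{\log_2\nu}\rceil}$. Then $\ell^{h+1}=\nu^{o(1)}$, so the reduction is still polynomial. Every fixed power of $\log n$ is smaller than $\ell$ for large $\nu$, so (8) exceeds $\ell^{\log^*\ell-\kappa}\operatorname{polylog}n$.

For the third statement, round $\alpha$ up to an integer and fix $h$, so that $s$ is a constant. Let $\ell$ be a sufficiently large constant power of $\nu$. Then $n\le\ell^{h+2}$, and the gap in power is greater than $\ell^{h-1}\ge n^{(h-1)/(h+2)}$. This is at least $n^{1-\varepsilon}$ for large $h$. ∎

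### B.3 Proof of Proposition 4.3

We change only the construction of $R$ in (6). In the first round of Lemma A.3, use Lemma A.2(b) with unit weights and $a=2/\varepsilon$. This routes a set $X$ of at least $(1-\varepsilon/2)n$ voters to a set of $c'$-cost at most $(1+\ln(2/\varepsilon))\beta'$. Continue as before, for $\log^*(2/\varepsilon)\le\log^*(1/\varepsilon)+1$ rounds in total. The same recurrence gives $c'(R)\le6\beta'$.

The rest of Section B.1 now yields a set $C$ with $c(C)\le\beta$ and $X\to_PC$, where $P=\ell^{\log^*(1/\varepsilon)+O(1)}$. Theorem 2.3 gives a forest with at most $P'=P(1+\ln n)$ members of $X$ in each tree.

Discard the trees with more than $2P'/\varepsilon$ voters. There are at most $\varepsilon n/(2P')$ of them, so they contain at most $\varepsilon n/2$ members of $X$. Let all voters outside the remaining trees abstain. There are at most $\varepsilon n$ abstainers, and the power is at most $2P'/\varepsilon\le2\ell P'$.

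For the lower bound, use (8) with $z=1/\varepsilon$ and $\ell=\nu$. Since $s\le\ln z$, we have $\varepsilon\le1/s^2$. So Lemma A.5 applies to solutions with $\varepsilon n$ abstainers. ∎

### B.4 Proof of Theorem 4.4

Scale the nonzero costs to 1 and round $\beta$ down. Voters of cost zero may be assumed to cast. Delete their outgoing edges, give them cost 1, and increase $\beta$ by their number. Now $\beta$ bounds the number of casting voters, and we may assume $\beta\le n$. Let $F^*$ be a solution with at most $\beta$ trees, each of at most $\ell$ voters.

**Merging.** We merge trees by matchings, in the spirit of Fürer and Raghavachari [1990]. Maintain a solution $F$, in which initially everyone casts. Let $k$ be its number of trees, and put $\sigma=\beta-k$.

An *exit* of a tree $T$ with root $r$ is a voter $u\notin T$ such that $G$ has a path from $r$ to $u$ whose other vertices all lie in $T$. By bipartite matching, assign exits to as many trees as possible, using each voter as an exit at most $\ell$ times. Let $x$ be the number of trees that receive an exit.

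Call a tree *settled* if the path of its root in $F^*$ stays inside the tree. For an unsettled tree, the first vertex of this path outside the tree is an exit. Every voter lies on at most $\ell$ paths of $F^*$, so at most $x$ trees are unsettled. Each settled tree contains its own casting voter of $F^*$. Hence $k-x\le\beta$, that is, $x\ge-\sigma$.

If $x\le2\sigma$, stop. Otherwise, let each assigned tree point to the tree containing its exit. The resulting cycles are disjoint and have length at least two. Dropping one assignment from each cycle leaves at least $x/2$ assignments.

For each remaining assignment, take a simple path from the root to the exit as above, and let its voters delegate along it. Every voter of the tree follows old edges until it meets this path, and then reaches the exit. So we obtain a solution with at least $x/2$ fewer trees. Each in-degree grows by at most $\ell+1$.

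While $\sigma<0$, a round replaces $\sigma$ by an integer that is at least $\sigma/2$. While $\sigma\ge0$, it replaces $\sigma$ by at least $2\sigma+1$. As $|\sigma|\le n$, we stop after $O(\log n)$ rounds. At that point $0\le x\le2\sigma$, and all in-degrees in $F$ are $O(\ell\log n)$.

**Routing most voters.** Let $K$ be the set of roots of $F$. For each settled tree with root $r$, let $r^*$ be the representative of $r$ in $F^*$. Route the voters represented by $r^*$ along $F^*$ to $r^*$, and then along $F$ to $r$. Since the trees of $F$ are disjoint, the total congestion is at most $2\ell$.

This omits at most $\beta-(k-x)\le3\sigma$ trees of $F^*$. A maximum flow computation therefore finds a set $U$ with
$$|U|\le3\sigma\ell\qquad\text{and}\qquad N\setminus U\to_{2\ell}K.$$

**Spending the remainder.** Place a token on each voter of $U$, and process $F$ from the leaves upward. A voter that holds at least $3\ell$ tokens becomes a casting voter and keeps them. A voter with fewer tokens passes them to its parent if it lies in $U\setminus K$, and otherwise keeps them. This adds at most $\sigma$ casting voters to $K$, so the budget is respected.

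Each voter passes on fewer than $3\ell$ tokens, so each voter is visited by $O(\ell^2\log n)$ tokens. Tokens that stop at a non-casting voter stop outside $U$, in batches of fewer than $3\ell$. Send each batch along that voter's path to $K$. Together with the votes of $N\setminus U$, this adds congestion at most $6\ell^2$.

All voters are now routed to casting voters with congestion $O(\ell^2\log n)$. Theorem 2.3 gives power $O(\ell^2\log^2n)$.

Power never exceeds $n$. For the least feasible $\ell$, the approximation ratio is thus at most $\min\{O(\ell\log^2n),\,n/\ell\}=O(\sqrt n\log n)$. ∎

### B.5 Proof of Theorem 4.5

The first statement follows from the case $j=1$ of Theorem 3.2. In that reduction, $n\le4s^{2\mu+2}$, and the gap in power is at least $\rho^2/(2\ell)=s^{\mu-2}/6$. For large $\mu$ and $s$, this exceeds $n^{1/2-\varepsilon}$, which proves the second statement. ∎
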